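# BREGMAN–GROMOV–WASSERSTEIN CLUSTERING WITH A FIXED TWO-LEVEL PROTOTYPE: CONSTANT-FACTOR LOCAL MINIMA AND A SHARP REGULARIZATION WINDOW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gromov–Wasserstein (GW) graph clustering is solved by local methods whose output depends on the start. We identify a Bregman–GW (BGW) objective whose local minima are all constant-factor solutions on every graph. The prototype relation is fixed, with one diagonal value and one smaller off-diagonal value. The cluster masses are free, and the plan pays a degree-weighted quadratic penalty of strength $\theta$. The generator and the two values determine a number $\gamma\in(0,1)$.

Suppose that $\max\{0,1-2\gamma\}<\theta<1-\gamma$. On the two-valued adjacency relation of any undirected graph, with loops added, the BGW loss at every second-order critical point is then within a constant factor of its global minimum. The constant is large, but it depends only on $\gamma$ and $\theta$. For uniform node masses, the same point is within a constant factor of the best partition in every symmetric norm of the nodewise losses. The window for $\theta$ is exact, and no $\theta$ gives such a guarantee when the prototype is learned. Small-step mirror descent reaches a second-order point from almost every start. We also obtain a conductance-based recovery bound for a relation built from the leading heat-kernel eigenvectors.

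## 1 INTRODUCTION

GW methods partition a graph by transporting its nodes to a small target graph (Xu et al., 2019; Chowdhury & Needham, 2021). Semi-relaxed GW frees the masses of the target (Vincent-Cuaz et al., 2022). BGW clustering (Anonymous, 2026) also learns the relation between the target nodes, and measures distortion by a Bregman divergence. All of these objectives are nonconvex.

Anonymous (2026) proves that the alternating BGW solver converges to a critical point, and observes that the quality of this point varies widely. On one benchmark, three structured starts end at adjusted mutual information 0.409, 0.791 and 0.918, while unstructured starts stay at chance. That paper calls the dependence *start-lock* and responds by designing a better start. We ask whether the objective can be chosen so that every start is good enough, with no assumption that the graph has clusters.

Two changes achieve this. The prototype must stay fixed, and the quadratic term must favor soft assignments, which is the opposite of the sign used in that paper. Our results are as follows.

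1. **All local minima are constant-factor solutions.** Take a fixed two-level prototype and a penalty inside an explicit window. Every second-order point is then close to every partition that fits the relation well (Theorem 1). On graph relations this gives an approximation factor independent of the graph, the number of clusters and their sizes. For uniform masses the factor holds in all symmetric norms at once (Corollary 1).
2. **Both changes are necessary within this family.** The factor is unbounded for every penalty outside the window (Theorem 2). With a learned prototype, every penalty admits a chance-level local minimum on some disjoint union of cliques (Theorem 3).
3. **Local solvers inherit the guarantee.** For relations between the two prototype levels, small-step mirror descent succeeds from almost every start. A second-order method succeeds from every start, in polynomially many operations for uniform masses (Theorem 4). Applied to heat-kernel eigenvectors, the result bounds the clustering error by conductance over eigengap, for clusters of any sizes (Corollary 3).

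To our knowledge, no earlier result bounds the loss at all local minima of a GW or correlation clustering relaxation by a constant multiple of the optimum on every graph.

## 2 BGW WITH A FIXED TWO-LEVEL PROTOTYPE

### 2.1 Objective and normalized relation

Let $\varphi$ be $C^2$ with $\varphi''>0$ on an interval $I$, and put $B_\varphi(x,y)=\varphi(x)-\varphi(y)-\varphi'(y)(x-y)$. The input is a symmetric relation $D\in I^{N\times N}$ and positive node masses $\mu$ that sum to one. A plan is a matrix $\pi\in\mathbb R_{\ge0}^{N\times K}$ with row sums $\mu_i$. Write $p_i=\pi_{i\cdot}/\mu_i$ for its normalized rows and $s=\sum_i\mu_ip_i$ for the cluster masses. The BGW loss is

$$\Psi(\pi,D')=\sum_{i,j,k,l}B_\varphi(D'_{kl},D_{ij})\,\pi_{ik}\pi_{jl}.$$

Fix $\delta<d$ in $I$. Except in Theorem 3, we take $D'_{kk}=d$ and $D'_{kl}=\delta$ for $k\ne l$, and write $\Psi(\pi)$. Define

$$\kappa=B_\varphi(d,\delta)+B_\varphi(\delta,d),\qquad \gamma=\frac{B_\varphi(d,\delta)}{\kappa},\qquad A_{ij}=\frac{\varphi'(D_{ij})-\varphi'(\delta)}{\varphi'(d)-\varphi'(\delta)},\qquad r_i=\sum_j\mu_jA_{ij}.$$

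The objective is

$$F_\theta=\Psi+\kappa\theta\sum_i\mu_ir_i\|p_i\|_2^2. \tag{1}$$

If $\mu$ is uniform and $r_i\equiv r$, this is the objective $\Psi-\lambda\|\pi\|_F^2$ of Anonymous (2026), with $\lambda=-\kappa\theta rN$.

Since $B_\varphi(d,D_{ij})-B_\varphi(\delta,D_{ij})=\kappa(\gamma-A_{ij})$, we have $F_\theta=\mathrm{const}+\kappa f(p)$, where

$$f(p)=\sum_{i,j}\mu_i\mu_j(\gamma-A_{ij})\langle p_i,p_j\rangle+\theta\sum_i\mu_ir_i\|p_i\|_2^2. \tag{2}$$

The *window* is the nonempty interval

$$\max\{0,1-2\gamma\}<\theta<1-\gamma. \tag{3}$$

For the squared loss, $\gamma=1/2$ and the window is $0<\theta<1/2$.

### 2.2 Nodewise loss

If $D$ has entries in $[\delta,d]$, then $A$ has entries in $[0,1]$, and we define

$$\ell_i(\pi)=\sum_j\mu_j\Big[(1-\gamma)A_{ij}\big(1-\langle p_i,p_j\rangle\big)+\gamma(1-A_{ij})\langle p_i,p_j\rangle\Big]. \tag{4}$$

The difference $\kappa\sum_i\mu_i\ell_i-\Psi$ does not depend on $\pi$.

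A *graph relation* has $D_{ij}=d$ when $i=j$ or $ij$ is an edge, and $D_{ij}=\delta$ otherwise. For a graph relation the difference is zero, and $\ell_i$ is a weighted count of the edges cut and the non-edges joined at node $i$.

### 2.3 Second-order points and rounding

Define the gain vectors $g_i=\sum_j\mu_jA_{ij}p_j-\gamma s-\theta r_ip_i$. Then

$$f(p+\Delta)=f(p)-2\sum_i\mu_i\langle g_i,\Delta_i\rangle+f(\Delta). \tag{5}$$

For $\eta\ge0$, a plan is an *$\eta$-second-order point* if:

- **(S1)** $g_{ik}\ge\max_lg_{il}-\eta$ whenever $p_{ik}>0$;
- **(S2)** $f(\Delta)\ge0$ for every $\Delta$ that has zero row sums and vanishes wherever $p$ does.

We omit $\eta$ when it is zero. Every local minimizer of $F_\theta$ is a second-order point.

For uniform $\mu$, a *flow rounding* is a labeling $\widehat y$ that has $p_{i\widehat y_i}>0$ for all $i$ and uses each label $k$ at most $\lceil Ns_k\rceil$ times. Since $p$ satisfies these constraints fractionally, one integral maximum flow produces such a labeling. We identify labelings with their hard plans.

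## 3 LANDSCAPE AND SHARPNESS

### 3.1 A nodewise landscape inequality

Let $\sigma$ be any partition of the nodes. Put $A^\sigma_{ij}=1$ if $i$ and $j$ share a class, and $A^\sigma_{ij}=0$ otherwise. Define

$$w_i=\sum_j\mu_jA^\sigma_{ij},\qquad n_i=\sum_j\mu_j|A_{ij}-A^\sigma_{ij}|,\qquad \operatorname{dist}_i(\pi,\sigma)=\sum_j\mu_j\big|\langle p_i,p_j\rangle-A^\sigma_{ij}\big|.$$

Thus $w_i$ is the mass of the class of $i$. The numbers $n_i$ and $\operatorname{dist}_i$ measure how much $\sigma$ disagrees at $i$ with the input and with the plan, respectively.

**Theorem 1 (Landscape inequality).** *Let $\theta$ satisfy (3). There are $c,C>0$, depending only on $\gamma$ and $\theta$, such that the following holds for all symmetric $D$ and all $\mu$ and $K$. Let $\pi$ be an $\eta$-second-order point with $\eta\le c\min_i\mu_i/K$. Then for every partition $\sigma$ with at most $K$ classes and every $t\ge0$,*

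$$\sum_i\mu_i\big(\operatorname{dist}_i(\pi,\sigma)-Ct\big)_+\le C\sum_i\mu_i\big(n_i-cw_i-t\big)_+. \tag{6}$$

*If $\mu$ is uniform, (6) also holds for every flow rounding of $\pi$.*

The proof, in Appendix A, uses each of the three constraints in (3). Since $\theta>0$, nodes with similar neighborhoods have similar rows. Since $\theta<1-\gamma$, a class spread over two prototypes has a direction of negative curvature. Since $\theta>1-2\gamma$, two classes cannot share a prototype while a much lighter one is available. A counting argument then bounds the lightest cluster mass with no loss in $K$.

**Corollary 1 (Constant factor in every norm).** *Assume the hypotheses of Theorem 1, and let $D$ have entries in $[\delta,d]$. There is $C'=C'(\gamma,\theta)$ with the following properties.*

*(1) If $D$ is a graph relation, then $\Psi(\pi)\le C'\min_{\pi'}\Psi(\pi')$.*

*(2) For every $\sigma$ with at most $K$ classes, $\sum_i\mu_i\ell_i(\pi)\le C'\sum_i\mu_i\ell_i(\sigma)$.*

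*(3) If $\mu$ is uniform, then $\|\ell(\pi)\|\le C'\|\ell(\sigma)\|$ for every such $\sigma$ and every norm invariant under permutations and sign changes. The same holds for every flow rounding of $\pi$.*

The objective only sums the losses. By part (3), each of its local minima is nevertheless a constant-factor solution for the worst-served node as well.

**Corollary 2 (A single endpoint).** *Assume the hypotheses of Theorem 1. If some $\sigma$ with at most $K$ classes has $n_i\le cw_i$ for all $i$, then $\pi$ is the hard plan of $\sigma$, up to relabeling.*

### 3.2 The window is exact

**Theorem 2 (Sharpness).** *Let $\theta\in\mathbb R$ violate (3), and let $K=2$. For every $\Gamma$ there is a regular graph relation with uniform masses on which $F_\theta$ has a local minimizer $\pi$ with $\Psi(\pi)>\Gamma\min\Psi$.*

The examples are regular, so they apply directly to $\Psi-\lambda\|\pi\|_F^2$. They cover the unpenalized objective and every $\lambda>0$.

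### 3.3 Learned prototypes

Now minimize (1) jointly over $(\pi,D')$. The *full* model allows $D'\in[\delta,d]^{K\times K}$. The *diagonal* model learns $D'_{kk}\in[\delta,d]$ and keeps the other entries at $\delta$.

**Theorem 3 (Chance-level local minima).** *For every $\varphi$, $\delta<d$ and $\theta\in\mathbb R$, and for either model, there is $K\ge2$ with the following property. On a disjoint union of $K$ equal cliques with uniform masses, $F_\theta$ has a local minimizer $(\pi,D')$ whose rows $p_i$ are all equal. At this point $\Psi>0=\min\Psi$.*

On the same graphs, the fixed prototype with $\theta$ in the window has a single second-order point up to relabeling, by Corollary 2. Appendix B proves Theorems 2 and 3.

## 4 SOLVERS AND HEAT KERNELS

### 4.1 Reaching a second-order point

With the prototype frozen, the zero-floor mirror descent step of Anonymous (2026) with inverse step size $\varepsilon$ is

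$$p^+_{ik}=\frac{p_{ik}e^{\alpha g_{ik}}}{\sum_lp_{il}e^{\alpha g_{il}}},\qquad \alpha=2\kappa/\varepsilon. \tag{7}$$

**Theorem 4 (Solvers).** *Let $D$ have entries in $[\delta,d]$, and let $\theta$ satisfy (3).*

*(1) If $\varepsilon\ge16\kappa$, the iterates of (7) converge from every positive start. For Lebesgue-almost every start, the limit is a second-order point.*

*(2) For $0<\eta\le1$, the descent method of Appendix C.2 reaches an $\eta$-second-order point from every start within $O(NK/(\eta^2\min_i\mu_i))$ moves. Each move takes polynomially many arithmetic operations.*

For uniform masses, part (2) with $\eta=c/(NK)$, followed by flow rounding, gives a partition that satisfies Corollary 1(3). The number of operations is polynomial in $N$ and $K$, and the guarantee has no additive error.

### 4.2 Sparse graphs through heat-kernel eigenvectors

The communities of a sparse graph are far from cliques, so we change the relation. Let $G$ be a weighted undirected graph without isolated nodes. Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of its normalized Laplacian $L$, and assume $\lambda_{K+1}>0$.

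Let $X\in\mathbb R^{N\times K}$ hold orthonormal eigenvectors for $\lambda_1,\dots,\lambda_K$. These are the leading eigenvectors of the heat kernel at every time. The rows $x_i$ of $X$ are nonzero, because the positive null vector of $L$ lies in the range of $X$. Choose $\mu$ and $D$ so that

$$\mu_i=\frac{\|x_i\|^2}{K},\qquad A_{ij}=\frac{\langle x_i,x_j\rangle^2}{\|x_i\|^2\|x_j\|^2}. \tag{8}$$

For the squared loss with levels $0$ and $1$, this means $D=A$.

**Corollary 3 (Recovery from conductance).** *Let $\theta$ satisfy (3), let $\pi$ be a second-order point for (8), and let $\widehat y_i\in\arg\max_k\pi_{ik}$. For every partition into nonempty sets $S_1,\dots,S_K$ there is a permutation $\iota$ such that*

$$\sum_{j=1}^K\frac{\operatorname{vol}\{i\in S_j:\widehat y_i\ne\iota(j)\}}{\operatorname{vol}(S_j)}\le\frac{C''}{\lambda_{K+1}}\sum_{j=1}^K\frac{\operatorname{cut}(S_j)}{\operatorname{vol}(S_j)},$$

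*where $C''$ depends only on $\gamma$ and $\theta$.*

The proof is in Appendix D.

## 5 RELATED WORK AND DISCUSSION

**GW solvers.** The convergence results of Anonymous (2026) and Beier & Eckstein (2026) concern stationarity. The latter paper leaves the identification of spurious fixed points of GW quantization open. Theorem 3 is related to the uninformative fixed points that Mukherjee et al. (2018) found for mean-field inference in block models.

**Correlation clustering.** On hard plans, (4) is the correlation clustering cost of Bansal et al. (2004), with the resolution parameter of Veldt et al. (2018) and at most $K$ clusters. For $\gamma=1/2$, dedicated algorithms have far better constants than ours. Examples are the pivot algorithm for unrestricted $K$ (Ailon et al., 2008) and the approximation scheme for fixed $K$ (Giotis & Guruswami, 2006).

The closest locality result is due to Cohen-Addad et al. (2024). They show that a clustering is 2-approximate if it cannot be improved by inserting any node set as a new cluster. Our conditions involve only a gradient and a Hessian. Thiel et al. (2019) apply Frank–Wolfe to an unpenalized simplex relaxation.

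Davies et al. (2024) and Cao et al. (2025) construct one clustering that is a constant-factor solution for all $\ell_p$ norms and for all symmetric norms, respectively, with no limit on the number of clusters. Corollary 1(3) gives this property under any limit $K$, and at every local minimum.

**Benign landscapes.** Bandeira et al. (2016) and McRae et al. (2024) show that second-order points recover two communities under conditions on the noise. Luo & Mixon (2025) prove that the expected balanced $k$-means objective has no spurious local minima. Montanari (2016) and Mei et al. (2017) treat arbitrary inputs to rank-constrained semidefinite programs. Their error bounds scale with the size of the objective, so they do not give a multiplicative bound on a small loss.

**Borrowed tools.** Bomze (1997) used a diagonal quadratic term to remove spurious solutions of the Motzkin–Straus program. Theorem 4 combines standard arguments, credited in Appendix C. The masses and normalized rows in (8) follow Lee et al. (2014). The first step of Appendix D is the structure theorem of Peng et al. (2015) and Macgregor & Sun (2022), who round the embedding by approximate $k$-means.

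## 6 CONCLUSION

With a fixed two-level prototype, the local minima of (1) have bounded approximation ratio over all graphs exactly when $\theta$ lies in the window (3). Inside the window, initialization can change the loss by at most a constant factor. Learning the prototype destroys this property for every penalty strength.

The results have several limits. The constants are not optimized and are very large. The window can be narrow: for the KL generator its width is about $1/\log(d/\delta)$ as $\delta/d\to0$. For relations that are not two-valued, the factor concerns the loss (4), which differs from $\Psi/\kappa$ by an additive constant. Corollary 3 uses eigenvectors and does not cover the raw heat kernel. We give no convergence rate for (7) and report no experiments.

## APPENDIX

Appendix A proves three lemmas in order of dependence, then Theorem 1 and Corollaries 1–2. Appendix B gives the counterexamples, and Appendix C treats the solvers. Appendix D derives Corollary 3 from Theorem 1.

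## A THE LANDSCAPE INEQUALITY

### A.1 Setting and notation

Fix an $\eta$-second-order point and a partition $\sigma$ with at most $K$ classes. The symbol $\lesssim$ hides factors that depend only on $\gamma$ and $\theta$. Set

$$a=1-\gamma-\theta,\qquad b=\theta+2\gamma-1,\qquad \xi=\frac{ab}{60},\qquad C_1=\frac{10}{a\theta},\qquad c_1=\frac{\xi}{2C_1}.$$

By (3), $a$, $b$ and $\theta$ lie in $(0,1)$. Put $\tilde n_i=n_i+K\eta$. For a class $S$, define

$$w_S=\sum_{i\in S}\mu_i,\qquad M_S=\sum_{i\in S}\mu_ip_i,\qquad \tilde n(S)=\sum_{i\in S}\mu_i\tilde n_i.$$

Choose a *home* $k_S\in\arg\max_kM_{Sk}$. The mass of $S$ away from its home and the foreign mass at its home are

$$z_S=w_S-M_{Sk_S},\qquad o_S=s_{k_S}-M_{Sk_S}.$$

Finally, put $s_*=\min_ks_k$ and $\rho_i=w_i+\max\{s_k:p_{ik}>0\}$. We write $\mathbf e_k$ for the coordinate vectors.

By (S1), there is $\zeta_i$ with $\|\zeta_i\|_1\le K\eta$ such that $g_i+\zeta_i$ attains its maximum at every point of the support of $p_i$. For $i\in S$,

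$$g_i+\zeta_i=M_S-\gamma s-\theta w_Sp_i+v_i,\qquad\|v_i\|_1\le2\tilde n_i. \tag{9}$$

Here $v_i=\sum_j\mu_j(A_{ij}-A^\sigma_{ij})p_j+\theta(w_S-r_i)p_i+\zeta_i$, and the bound uses $|r_i-w_S|\le n_i$.

### A.2 Classes stay together

**Lemma 1 (Cohesion).** *Every class satisfies $w_Sz_S\le C_1\tilde n(S)$.*

*Proof.* Write $w=w_S$, $H=M_S-\gamma s$ and $\epsilon=\tilde n(S)/w^2$. Averages over $S$ use the weights $\mu_i/w$.

**Step 1 (rows are close to one vector).** By (9), $\theta wp_i=(H+v_i-\beta_i\mathbf 1)_+$ for some scalar $\beta_i$. Choose $\beta$ so that $\theta wq=(H-\beta\mathbf 1)_+$ defines a probability vector $q$.

If $\beta_i\le\beta$, then $\theta w(q_k-p_{ik})\le|v_{ik}|$ for all $k$. Otherwise $\theta w(p_{ik}-q_k)\le|v_{ik}|$ for all $k$. The positive and negative parts of $q-p_i$ have equal sums, so in both cases

$$\sum_k(q_k-p_{ik})_+\le\frac{2\tilde n_i}{\theta w}. \tag{10}$$

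Let $\chi_k=\mu\{i\in S:p_{ik}=0\}/w$. Averaging (10) gives

$$\sum_kq_k\chi_k\le\frac{2\epsilon}{\theta},\qquad q_k-\frac{M_{Sk}}w\le\frac{2\epsilon}{\theta}\quad\text{for all }k. \tag{11}$$

**Step 2 (two widely used prototypes).** Suppose that $\chi_k,\chi_l\le a/4$ for some $k\ne l$. The set $T=\{i\in S:p_{ik}p_{il}>0\}$ has mass $xw$ with $x\ge1-a/2\ge1/2$. Apply (S2) with $\Delta_i=\mathbf e_k-\mathbf e_l$ on $T$ and $\Delta_i=0$ elsewhere:

$$0\le\tfrac12f(\Delta)\le-(1-\gamma)x^2w^2+\theta xw^2+2\tilde n(S).$$

Since $(1-\gamma)x-\theta\ge a/2$, this gives $\epsilon\ge a/8$. Hence $z_S/w\le1\le C_1\epsilon$.

**Step 3 (at most one).** Otherwise there is $k$ with $\chi_l>a/4$ for all $l\ne k$. By (11), $1-q_k\le8\epsilon/(a\theta)$. Therefore

$$z_S/w\le1-M_{Sk}/w\le1-q_k+2\epsilon/\theta\le C_1\epsilon.\qquad\square$$

Call $S$ *intact* if $\tilde n(S)\le2c_1w_S^2$. By Lemma 1, an intact class has $z_S\le\xi w_S$.

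### A.3 Comparison of cluster masses

**Lemma 2 (First-order comparisons).**

*(1) Every node has $\rho_i\le s_*+3(w_i+\tilde n_i)/\gamma$.*

*(2) Let $S$ be intact, and let $i\in S$ have $\tilde n_i\le\xi w_S$. If $p_{ik}>0$ for some $k\ne k_S$, then $s_k<s_{k_S}$ and $o_S\ge aw_S/2$.*

*(3) If $S$ is intact and another class $S'$ has $M_{S'k_S}\ge M_{Sk_S}$, then $w_S\le2s_*/b$.*

*Proof.* Let $i\in S$ and $w=w_S$. By (9), if $p_{ik}>0$ and $l$ is any prototype, then

$$\gamma(s_k-s_l)\le(M_{Sk}-\theta wp_{ik})-(M_{Sl}-\theta wp_{il})+2\tilde n_i. \tag{12}$$

(1) The right side of (12) is at most $2(w+\tilde n_i)$. Take $l$ with $s_l=s_*$.

(2) Take $l=k_S$. The right side is at most $-(1-\theta-4\xi)w=-(\gamma+a-4\xi)w$. Hence $s_{k_S}\ge s_k+w+aw/2$, which gives both claims.

(3) The average of $\tilde n_i/w+1-p_{ik_S}$ over $S$ is at most $2\xi$. Choose a node where this quantity is at most $2\xi$, and apply (12) with $k=k_S$ and $s_l=s_*$. This gives

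$$\gamma(s_{k_S}-s_*)\le(1-\theta+4\xi)w,$$

which also holds trivially when $l=k_S$. By hypothesis $s_{k_S}\ge2(1-\xi)w$. Therefore $\gamma s_*\ge(b-6\xi)w\ge bw/2$. $\square$

### A.4 Structure of a second-order point

Fix a scale $u\ge0$. Call node $i$ *noisy* if $\tilde n_i>c_1\max\{w_i,u\}$, and put

$$R=\sum_{i\text{ noisy}}\mu_i\tilde n_i.$$

**Lemma 3 (Anchored nodes).** *There are $C_3=C_3(\gamma,\theta)$ and a node set $\mathcal A$ with the following properties. The rows indexed by $\mathcal A$ are coordinate vectors, $\langle p_i,p_j\rangle=A^\sigma_{ij}$ for all $i,j\in\mathcal A$, and*

$$\sum_{i\notin\mathcal A,\ \rho_i>C_3u}\mu_i\rho_i\lesssim R.$$

*Proof.* **Step 1 (nodes charged to the noise).** Let $\mathcal B$ consist of the noisy nodes and all nodes of non-intact classes with $w_S\ge u$. In such a class, the nodes that are not noisy contribute at most $c_1w_S^2$ to $\tilde n(S)$. Its noisy nodes therefore contribute at least $\max\{c_1w_S^2,\tilde n(S)/2\}$. Every noisy node also has $w_i\le\tilde n_i/c_1$. Hence

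$$\sum_{i\in\mathcal B}\mu_i(w_i+\tilde n_i)\lesssim R. \tag{13}$$

**Step 2 (owners and good nodes).** Call a class *large* if $w_S\ge s_*/2$, and *small* otherwise. For each prototype $k$ that is the home of some large class, choose as its *owner* one such class with maximal $M_{Sk}$. Let $m$ be the number of prototypes with no owner. There are at most $K$ classes, so at most $m$ classes are not owners. An intact non-owner has $w_S\le2s_*/b$, either because it is small or by Lemma 2(3).

Call a class *good* if it is an intact owner with $w_S\ge u$. Call a node *good* if it lies in a good class and not in $\mathcal B$. Good classes have distinct homes.

A node that is neither good nor in $\mathcal B$ has $w_i\le\max\{u,2s_*/b\}$ and $\tilde n_i\le\max\{w_i,u\}$. By Lemma 2(1), such a node satisfies

$$\rho_i\lesssim s_*+u. \tag{14}$$

For a good class $S$, let $y_S$ be the mass that its good nodes place away from $k_S$. Lemma 2(2) applies to good nodes. If $y_S>0$, it gives $w_S\le2o_S/a$. Since $y_S\le z_S\le\xi w_S$, in all cases

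$$y_S\le(2\xi/a)\,o_S\le o_S/2. \tag{15}$$

**Step 3 (nodes that are not good).** We claim that, for some $C_2=C_2(\gamma,\theta)$,

$$\sum_{i\text{ not good},\ \rho_i>C_2u}\mu_i\rho_i\lesssim R. \tag{16}$$

Suppose first that $s_*\le2u$. By (14), a large enough $C_2$ leaves only nodes of $\mathcal B$ in the sum. These nodes have $u\lesssim w_i+\tilde n_i$, so Lemma 2(1) and (13) give (16).

Now suppose that $s_*>2u$, so that every large class has $w_S>u$. Divide the nodes that are not good into three groups.

- The nodes of small classes have total mass $P_1\le ms_*/2$.
- The nodes of $\mathcal B$ in large classes have total mass $P_2\lesssim R/s_*$, by (13).
- The remaining nodes lie in large intact non-owners. They have total mass $P_3\le2ms_*/b$, and at most $2\xi ms_*/b\le ms_*/30$ of it is away from home.

Let $Y$ be the sum of $y_S$ over good classes. The foreign mass at the homes of good classes comes from the three groups or is counted in $Y$. So (15) gives $Y\le(2\xi/a)(P_1+P_2+P_3+Y)$, and hence

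$$Y\le\frac{4\xi}a\Big(P_2+\frac{3ms_*}b\Big)\le P_2+\frac{ms_*}5.$$

The $m$ ownerless prototypes carry mass at least $ms_*$, and none is the home of a large class. Therefore

$$ms_*\le P_1+P_2+\frac{ms_*}{30}+Y\le\frac{11}{15}ms_*+2P_2.$$

Thus $ms_*\le8P_2$, and so $s_*(P_1+P_2+P_3)\lesssim R$. Combining this with (13), (14) and Lemma 2(1) proves (16).

**Step 4 (foreign mass at heavy homes).** Let $\mathcal G$ be the set of good classes with $s_{k_S}>C_2u$, and put

$$J=\sum_{S\in\mathcal G}s_{k_S}o_S.$$

If a node that is not good places mass on one of these homes $k_S$, then $\rho_i\ge s_{k_S}>C_2u$. By (16), such nodes contribute $\lesssim R$ to $J$.

If a good node of another class $S'$ places mass on $k_S$, then $s_{k_{S'}}>s_{k_S}$ by Lemma 2(2), so $S'\in\mathcal G$. By (15), good nodes therefore contribute at most $\sum_{S'\in\mathcal G}s_{k_{S'}}y_{S'}\le J/2$. It follows that $J\lesssim R$.

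**Step 5 (conclusion).** Let $\mathcal A$ be the set of good nodes that place all their mass at the home of their class. Distinctness of the homes gives $\langle p_i,p_j\rangle=A^\sigma_{ij}$ on $\mathcal A$.

A good node $i\in S$ has $\rho_i\le3s_{k_S}$, by Lemma 2(2) and $w_S\le2s_{k_S}$. If also $i\notin\mathcal A$ and $\rho_i>3C_2u$, then $S\in\mathcal G$ and $y_S>0$, so $w_S\le2o_S/a$. These nodes contribute at most $6J/a$ to $\sum\mu_i\rho_i$. Together with (16), this proves the lemma with $C_3=3C_2$. $\square$

### A.5 Proof of Theorem 1 and its corollaries

*Proof of Theorem 1.* Put $c=c_1/8$, and apply Lemma 3 with $u=4t/c_1$.

**Step 1 (right side).** The bound on $\eta$ gives $\tilde n_i\le n_i+cw_i$. A noisy node has $2cw_i+t=c_1(w_i+u)/4\le\tilde n_i/2$, so $n_i-cw_i-t\ge\tilde n_i/2$. Hence

$$R\le2\sum_i\mu_i(n_i-cw_i-t)_+.$$

**Step 2 (left side).** Let $p'$ be $p$ or a flow rounding of $p$, with cluster masses $s'$. Each $p'_i$ is supported in the support of $p_i$, so $p'_i=p_i$ on $\mathcal A$. For a rounding, $s'_k\le s_k+1/N\le s_k+w_i$. In both cases

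$$w_i+\max\{s'_k:p'_{ik}>0\}\le2\rho_i.$$

The symmetric array $U_{ij}=|\langle p'_i,p'_j\rangle-A^\sigma_{ij}|$ is bounded by $A^\sigma_{ij}+\langle p'_i,p'_j\rangle$. Hence $\operatorname{dist}_i=\sum_j\mu_jU_{ij}\le2\rho_i$.

Split the complement of $\mathcal A$ into the set $\mathcal T$ where $\rho_i\le C_3u$ and the set $\mathcal X$ where $\rho_i>C_3u$. Nodes of $\mathcal T$ have $\operatorname{dist}_i\le2C_3u$.

Let $i\in\mathcal A$, with $p_i=\mathbf e_k$. Then $U_{ij}=0$ for $j\in\mathcal A$, and

$$\sum_{j\in\mathcal T}\mu_jU_{ij}\le\sum_{j\in\mathcal T}\mu_jA^\sigma_{ij}+\sum_{j\in\mathcal T}\mu_jp'_{jk}\le4C_3u.$$

Indeed, if the first sum is nonzero, it is at most $w_j$ for some $j\in\mathcal T$. If the second is nonzero, it is at most $s'_k\le2\rho_j$ for some $j\in\mathcal T$. Therefore

$$\sum_i\mu_i(\operatorname{dist}_i-4C_3u)_+\le\sum_{i\in\mathcal A,\,j\in\mathcal X}\mu_i\mu_jU_{ij}+\sum_{i\in\mathcal X}\mu_i\operatorname{dist}_i\le4\sum_{i\in\mathcal X}\mu_i\rho_i\lesssim R.$$

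With Step 1, this is (6) for a large enough $C$. $\square$

*Proof of Corollary 1.* Since $|\gamma-A_{ij}|\le1$, formula (4) gives

$$\ell_i(\pi)\le\ell_i(\sigma)+\operatorname{dist}_i(\pi,\sigma),\qquad n_i\le\frac{\ell_i(\sigma)}{\min\{\gamma,1-\gamma\}}. \tag{17}$$

Part (2) follows from (17) and (6) at $t=0$.

For part (1), draw labels independently from the rows of any plan. The terms of $\Psi$ with $i\ne j$ are preserved in expectation. The terms with $i=j$ become zero, because $D_{ii}=d$. So a hard plan minimizes $\Psi$, and part (2) applies.

For part (3), the sum of the $j$ largest entries of a vector $x\ge0$ equals $\min_{t\ge0}\{jt+\sum_i(x_i-t)_+\}$. By (6), each such sum for $\operatorname{dist}/C$ is at most the corresponding sum for $n$. Ky Fan's dominance principle (Bhatia, 1997, Chapter IV) states that this ordering of partial sums implies the ordering in every symmetric norm. Thus $\|\operatorname{dist}\|\le C\|n\|$, and (17) finishes the proof. The same argument applies to a flow rounding. $\square$

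*Proof of Corollary 2.* At $t=0$, (6) gives $\langle p_i,p_j\rangle=A^\sigma_{ij}$ for all $i,j$. The case $i=j$ shows that every row is a coordinate vector, and the other cases identify the partition. $\square$

## B COUNTEREXAMPLES

All masses in this appendix are uniform. By (5), a hard plan is a strict local minimizer of $f$ if each $g_i$ has a strict maximum at the label of node $i$.

*Proof of Theorem 2.* At least one of the following cases applies.

**Case 1 ($\theta\ge1-\gamma$).** Take the complete graph, for which $\min\Psi=0$. By Jensen's inequality,

$$f(p)\ge(\theta-1+\gamma)\|s\|_2^2\ge(\theta-1+\gamma)/2.$$

Equality holds at $p_i\equiv(1/2,1/2)$. This plan minimizes $f$ globally, and it has $\Psi=\kappa(1-\gamma)/2>0$.

**Case 2 ($\theta\le1-2\gamma$).** Join two cliques of size $N/2$ by a perfect matching, so that $r_i=r=1/2+1/N$. Put all nodes on prototype 1. Then $g_{i2}=0$ and

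$$g_{i1}=(1-\theta)r-\gamma\ge\gamma(2r-1)>0.$$

This local minimizer has $\Psi=\kappa\gamma(1/2-1/N)$. Separating the cliques costs only $\kappa(1-\gamma)/N$. Let $N\to\infty$.

**Case 3 ($\theta\le0$).** From the complete graph, delete a perfect matching between two halves. Give each half its own prototype. At each node, the gain of its own label exceeds the other gain by $1/N-\theta r_i>0$. This local minimizer has $\Psi=\kappa(1-\gamma)(1/2-1/N)$. A single cluster costs only $\kappa\gamma/N$. Let $N\to\infty$. $\square$

*Proof of Theorem 3.* The partition into cliques has loss zero. A plan with equal rows has positive loss for every $D'$, because each occupied block contains both values of $D$. It remains to find a local minimizer of this kind.

**Case 1 ($\theta\le0$).** Let $K=2$, and let $\bar\pi$ have $p_i\equiv\mathbf e_1$. Let $\bar D'_{11}$ be the unique minimizer of $\psi(v)=B_\varphi(v,d)+B_\varphi(v,\delta)$, which lies in $(\delta,d)$. Set the other entries of $\bar D'$ to $\delta$. At this point,

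$$\partial_{\pi_{i1}}F_\theta=\psi(\bar D'_{11})+\kappa\theta<\psi(\delta)=\partial_{\pi_{i2}}F_\theta.$$

The strict inequality persists in a convex neighborhood. There, moving mass back to prototype 1 lowers the objective. Hence

$$F_\theta(\pi,D')\ge F_\theta(\bar\pi,D')\ge F_\theta(\bar\pi,\bar D'),$$

where the last step uses that $F_\theta(\bar\pi,\cdot)$ depends only on $D'_{11}$. This covers both models.

**Case 2 ($\theta>0$).** We show that $p_i\equiv\mathbf 1/K$ locally minimizes $\min_{D'}F_\theta$. With its optimal $D'$, it is then a joint local minimizer. For $x\in[0,1]$, define

$$Q(x)=\kappa^{-1}\max_{v\in[\delta,d]}\big\{(v-\delta)(\varphi'(d)-\varphi'(\delta))x-B_\varphi(v,\delta)\big\}.$$

The maximizer satisfies $\varphi'(v)=(1-x)\varphi'(\delta)+x\varphi'(d)$, and $Q'(x)=(v-\delta)/(d-\delta)$. So $Q$ is convex and $C^2$, with $Q(0)=Q'(0)=0$. Choose $K\ge2$ with $Q'(1/K)<\theta$. Convexity then gives $Q(1/K)<\theta/K$.

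For each prototype $k$, let $Z_k$ be the vector with entries $M_{Sk}-s_k/K$, indexed by the cliques $S$. Each $Z_k$ has zero sum, and $\sum_kZ_k=0$. The average of $A$ over block $(k,l)$ is

$$x_{kl}=\frac1K+\frac{\langle Z_k,Z_l\rangle}{s_ks_l}.$$

Replacing $D'_{kl}=\delta$ by its optimal value lowers $\Psi/\kappa$ by $s_ks_lQ(x_{kl})$. Expand $Q$ at $1/K$. Near the product plan, and up to additive constants,

$$\min_{D'}\Psi/\kappa=\begin{cases}O(\|Z\|_F^4)&\text{(full model)},\\ -Q(1/K)\|s\|_2^2-Q'(1/K)\|Z\|_F^2+O(\|Z\|_F^4)&\text{(diagonal model)}.\end{cases}$$

The quadratic term vanishes in the full model because $\sum_kZ_k=0$. By Jensen's inequality, the penalty divided by $\kappa$ is at least

$$\theta\sum_S\|M_S\|_2^2=\theta\big(\|s\|_2^2/K+\|Z\|_F^2\big),$$

with equality at the product plan. In both models, the sum has positive coefficients on $\|s\|_2^2$ and $\|Z\|_F^2$. The product plan minimizes both quantities, so it is a local minimizer. $\square$

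## C SOLVERS

Use the inner product $\langle\Delta,\Delta'\rangle_\mu=\sum_i\mu_i\langle\Delta_i,\Delta'_i\rangle$. The linear map $\mathsf G:p\mapsto g$ is self-adjoint, and $f(\Delta)=-\langle\mathsf G\Delta,\Delta\rangle_\mu$. Since $A$ has entries in $[0,1]$ and $0<\theta<1$, the norm of $\mathsf G$ is at most 2. On plans, $\|g_i\|_1\le2$ and $|f|\le2$.

### C.1 Mirror descent

Step 2 below is the argument of Absil et al. (2005) in square-root coordinates, which Salek & Hayashi (2026) also use for a multiplicative update. Step 3 follows Panageas et al. (2019).

*Proof of Theorem 4(1).* Here $\alpha\le1/8$.

**Step 1 (descent).** Put $V_i=\operatorname{Var}_{p_i}(g_i)$ and $V=\sum_i\mu_iV_i$. For $h\in[0,\alpha]$, let $p_i(h)$ be the probability vector proportional to $p_ie^{hg_i}$. Its entries are within a factor $e^{2\alpha}<2$ of those of $p_i$. The variance of $g_i$ under $p_i(h)$ therefore lies in $[V_i/2,2V_i]$. Integrating

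$$\partial_hp_{ik}(h)=p_{ik}(h)\big(g_{ik}-\langle p_i(h),g_i\rangle\big)$$

gives

$$\langle g,p^+-p\rangle_\mu\ge\alpha V/2,\qquad\|p^+-p\|_\mu^2\le2\alpha^2V,\qquad\|\sqrt{p^+}-\sqrt p\|_\mu\le\alpha\sqrt V.$$

By (5),

$$f(p)-f(p^+)\ge\alpha V/2\ge\tfrac12\sqrt V\,\|\sqrt{p^+}-\sqrt p\|_\mu. \tag{18}$$

**Step 2 (convergence).** As a function of $\sqrt p$, $f$ is analytic on a product of spheres, and its Riemannian gradient has norm $4\sqrt V$. Let $\bar p$ be a cluster point of the iterates $p^j$. Then $E_j=f(p^j)-f(\bar p)$ decreases to zero. If some $E_j$ vanishes, (18) makes the sequence constant from there on.

Otherwise, the Łojasiewicz gradient inequality gives $\beta\in(0,1)$ and $\Lambda>0$ such that $E_j^\beta\le\Lambda\sqrt{V(p^j)}$ whenever $p^j$ is near $\bar p$. For such $j$, concavity and (18) give

$$E_j^{1-\beta}-E_{j+1}^{1-\beta}\ge\frac{1-\beta}{2\Lambda}\big\|\sqrt{p^{j+1}}-\sqrt{p^j}\big\|_\mu.$$

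Start at a late index with $p^j$ close to $\bar p$. Telescoping shows that the sequence never leaves the neighborhood and has finite length. Hence $p^j\to\bar p$.

The limit satisfies (S1) with $\eta=0$. Indeed, if $\bar p_{ik}>0$ and $g_{il}>g_{ik}$ at $\bar p$, then $p^j_{il}/p^j_{ik}$ would tend to infinity.

**Step 3 (avoiding saddles).** Let $T$ be the map (7). It extends analytically to a neighborhood of the polytope in its affine hull. Let $\Sigma$ be block diagonal with blocks $\operatorname{diag}(p_i)-p_ip_i^\top$, so that $\|\Sigma\|\le1$.

On positive plans, use logit coordinates modulo row constants. There $T$ has derivative $\mathrm{Id}+\alpha\mathsf G\Sigma$, which is invertible because $2\alpha<1$. So $T$ pulls null sets of positive plans back to null sets.

Let $\bar p$ satisfy (S1) with $\eta=0$ and violate (S2). It is a fixed point of $T$, and the derivative there is block triangular.

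- On the coordinates with $\bar p_{ik}=0$, the block is diagonal with positive entries.
- On the tangent space of the face of $\bar p$, the block is $\mathrm{Id}+\alpha\Sigma\mathsf G_0$, where $\mathsf G_0$ is the compression of $\mathsf G$ to that space.

On this tangent space $\Sigma$ is positive definite, so $\Sigma\mathsf G_0$ is similar to $\Sigma^{1/2}\mathsf G_0\Sigma^{1/2}$. Its eigenvalues lie in $[-2,2]$, and one is positive because (S2) fails. Thus the derivative of $T$ is invertible and has an eigenvalue greater than one.

The center-stable manifold theorem (Shub, 1987, Theorem III.7) now gives a neighborhood of $\bar p$ such that all points whose forward orbits remain in it lie on a $C^1$ disc of positive codimension. Countably many such neighborhoods cover all these fixed points. A start that converges to one of them has an iterate on one of countably many null discs. Such starts form a null set. $\square$

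### C.2 A finite descent method

*Proof of Theorem 4(2).* Apply any of the following moves while one is available.

1. If $g_{il}>\langle p_i,g_i\rangle+\eta/2$, add $(\eta/8)(\mathbf e_l-p_i)$ to $p_i$.
2. If $p_{ik},p_{il}>0$ and $g_{il}>g_{ik}+\eta/2$, add $\min\{p_{ik},\eta/8\}(\mathbf e_l-\mathbf e_k)$ to $p_i$.
3. If (S2) fails, find a violating $\Delta$ by symmetric Gaussian elimination. Choose its sign so that $\langle g,\Delta\rangle_\mu\ge0$, and move along it until an entry reaches zero.

By (5), a move of type 1 or 2 with coefficient $h\le\eta/8$ changes $f$ by at most $\mu_i(-h\eta+4h^2)\le-\mu_ih\eta/2$. A move of type 3 does not increase $f$.

So each move either lowers $f$ by at least $\eta^2\min_i\mu_i/16$, or strictly shrinks the support without raising $f$. Since $|f|\le2$, there are at most $64/(\eta^2\min_i\mu_i)$ moves of the first kind. At most $NK$ moves of the second kind occur in a row.

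When no move is available, (S2) holds. Moreover, every $k$ in the support of $p_i$ satisfies

$$g_{ik}\ge\langle p_i,g_i\rangle-\eta/2\ge\max_lg_{il}-\eta,$$

which is (S1). $\square$

## D HEAT-KERNEL EIGENVECTORS

*Proof of Corollary 3.* Let $\sigma(i)$ be the index of the set that contains $i$. Put

$$\omega_i=\frac{\deg(i)}{\operatorname{vol}(S_{\sigma(i)})},\qquad E=\frac2{\lambda_{K+1}}\sum_j\frac{\operatorname{cut}(S_j)}{\operatorname{vol}(S_j)}.$$

**Step 1 (the embedding).** Let $W$ have rows $\sqrt{\omega_i}\,\mathbf e_{\sigma(i)}$. Its columns are orthonormal, and column $j$ has Rayleigh quotient $\operatorname{cut}(S_j)/\operatorname{vol}(S_j)$ for $L$. Hence $\|(\mathrm{Id}-XX^\top)W\|_F^2\le E/2$.

Multiplying $X$ on the right by an orthogonal matrix does not change (8). We may therefore assume that $X^\top W$ is positive semidefinite, with eigenvalues $\tau_j\in[0,1]$. Then

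$$\|X-W\|_F^2=2\sum_j(1-\tau_j)\le2\sum_j(1-\tau_j^2)\le E.$$

Let $\epsilon_i$ be the squared norm of row $i$ of $X-W$. Call $i$ *near* if $\epsilon_i\le\omega_i/4$, and *far* otherwise. Near nodes have $\omega_i/4\le\|x_i\|^2\le9\omega_i/4$. Far nodes have $\omega_i\le4\epsilon_i$ and $\|x_i\|^2\le9\epsilon_i$.

**Step 2 (a comparison partition).** Let $\sigma'$ agree with $\sigma$ on near nodes and give independent uniform labels to far nodes. Put $\Gamma_j=\sum_{\sigma'(i)=j}x_ix_i^\top$. Since $\sum_{i,i'}\langle x_i,x_{i'}\rangle^2=K$, the disagreements $n_i$ of $\sigma'$ satisfy

$$K^2\sum_i\mu_in_i=K-2\sum_j\|\Gamma_j\|_F^2+\sum_j(\operatorname{tr}\Gamma_j)^2. \tag{19}$$

We have $\|\Gamma_j\|_F^2\ge2(\Gamma_j)_{jj}-1$ and $\sum_{i\text{ near}}x_{i\sigma(i)}^2\ge K-9E$. Hence $\sum_j\|\Gamma_j\|_F^2\ge K-18E$.

Let $h_j$ and $E_j$ be the sums of $\|x_i\|^2$ and of $\epsilon_i$ over the near nodes of $S_j$. Then $h_j\le9/4$. Also $h_j\le1+E_j$, because column $j$ of $X$ has unit norm. Thus $h_j^2\le h_j+\frac94E_j$.

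The far nodes carry $H=K-\sum_jh_j\le9\sum_{i\text{ far}}\epsilon_i$. Using $\|x_i\|\le1$,

$$\mathbb E\sum_j(\operatorname{tr}\Gamma_j)^2\le\sum_jh_j^2+\frac{2(K-H)H+H^2}K+H\le K+\tfrac94\sum_jE_j+2H\le K+18E.$$

So some choice of $\sigma'$ makes (19) at most $54E$.

**Step 3 (matching labels).** Apply (6) with this $\sigma'$ and $t=0$, and keep only pairs of near nodes. Let $m_j$ be the sum of $\omega_ip_i$ over the near nodes of $S_j$. Since $K\mu_i\ge\omega_i/4$ on near nodes,

$$\sum_j\big(\|m_j\|_1^2-\|m_j\|_2^2\big)+\sum_{j\ne j'}\langle m_j,m_{j'}\rangle\lesssim E. \tag{20}$$

We also have $\|m_j\|_1\le1$ and $\sum_j(1-\|m_j\|_1)\le4E$. Since $\|m_j\|_2^2\le\|m_j\|_\infty$, it follows that $\sum_j(1-\|m_j\|_\infty)\lesssim E$.

Let $k_j$ index a largest entry of $m_j$. Discard the indices $j$ with $\|m_j\|_\infty\le1/2$. Then discard the remaining indices that share $k_j$ with another remaining index. Each index of the second kind contributes at least $1/4$ to (20), so the total number discarded is $\lesssim E$.

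Put $\iota(j)=k_j$ on the retained indices, and extend $\iota$ to a permutation. Each discarded index contributes at most one to the error. For a retained $j$, a node of $S_j$ with $\widehat y_i\ne k_j$ has $p_{ik_j}\le1/2$. The contribution of $j$ is therefore at most

$$(1-\|m_j\|_1)+2\big(\|m_j\|_1-\|m_j\|_\infty\big)\le2\big(1-\|m_j\|_\infty\big).$$

The total error is $\lesssim E$, as claimed. $\square$
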